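# Nearly parametric rates with zero information in finite-state dynamic logit models with continuous heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixture estimators seem to recover structural parameters well even when they recover the distribution of heterogeneity badly. I establish how far this holds in stationary dynamic multinomial logit models with $K$ persistent states, a transitory choice-specific covariate whose support may be an arbitrarily small box, and bounded random payoff coefficients with an unrestricted distribution. Under a rank condition and a condition on feasible histories, the fixed grid estimator of the common payoff parameters and the discount factor converges at rate $n^{-1/2+\delta}$ for every $\delta>0$. When the regressors have full rank and include a continuously distributed random slope, three further conclusions hold for almost every transition law. The two conditions are met once the panel has $K$ periods. The distribution of heterogeneity is then estimable at rate $1/\log n$ and no faster. Finally, the structural parameters have zero Fisher information at every panel length, and the rate $n^{-1/2}$ is unattainable even up to powers of $\log n$.

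**Keywords:** Dynamic discrete choice, mixture models, rates of convergence, irregular identification.

**JEL Classification Codes:** C14, C25, C61.

## 1 Introduction

Applied work on dynamic discrete choice (DDC) usually represents permanent differences between agents by a few latent types. Bunting (2022) shows that finitely many types are not needed. In a class of logit models with continuous states, a short panel identifies a continuous distribution of random coefficients, and a fixed grid estimator in the style of Heckman and Singer (1984) is consistent. He leaves rates of convergence open. In his simulations the error in the common payoff parameter behaves like $n^{-1/2}$, while the error in the distribution falls slowly. Heckman and Singer saw a similar contrast in duration data.

It is not clear why this should happen. Recovering the distribution is a severely ill-posed problem. For myopic agents one can often avoid it by conditioning on a sufficient statistic. For forward-looking agents the type also enters the continuation value, and sufficient statistics isolate only certain parameters (Aguirregabiria, Gu and Luo, 2021). One might therefore expect the remaining parameters to inherit a slow rate.

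This paper shows that they do not, although they are not $\sqrt n$-estimable either. I study multinomial logit models with $K$ persistent states and one transitory covariate for each non-reference action, such as a price. The random coefficients are bounded, multiply functions of the persistent state, and may depend arbitrarily on the initial state. Let $\theta$ collect the common payoff parameters and the discount factor, and let $G$ be the distribution of types.

The main result (Theorem 1) is a stability inequality. Under a rank condition and a condition on feasible histories, for every $\delta>0$,
$$
|\theta-\theta_0|\le C_\delta\,\|D_{\theta,G}-D_{\theta_0,G_0}\|_1^{1-\delta}\qquad\text{for all }\theta\text{ and all }G,
$$
where $D_{\theta,G}$ is the density of one agent's panel. No transformation that eliminates the type is required. It follows that the fixed grid estimator converges at rate $n^{-1/2+\delta}$ (Theorem 3).

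The second result (Theorem 2) shows that $\delta$ cannot be set to zero. Suppose that the regressors have full rank and that a random slope is continuously distributed. For almost every transition law, the conditions of Theorem 1 hold when $T\ge K$. Yet for every $T$, the discount factor and the coefficients on the persistent state have zero information. They cannot be estimated more accurately than $n^{-1/2}\exp\{(\log n)^c\}$, for an explicit $c>0$. Their best rate thus has exponent $1/2$ but is slower than $n^{-1/2}$ times any power of $\log n$. For the distribution itself the optimal rate is $1/\log n$.

There are three limits to these results. First, the model neither contains nor is contained in Bunting's. I allow random intercepts, lagged choices and an unknown discount factor, but not a persistent continuous state or a random coefficient on a continuous covariate. Second, with unrestricted transitions my upper bound needs $T\ge K$, although sparse transitions can reduce this to four periods (Example 1). Third, I do not determine the exact factor between the upper and lower bounds.

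Section 2 presents the model and the two main theorems. Section 3 treats estimation. Proofs are in the appendix.

**Related literature.** Kasahara and Shimotsu (2009), Hu and Shum (2012) and Bunting (2022) study identification of DDC mixtures, and Fox, Kim and Yang (2016) prove consistency of fixed grid estimators. I am not aware of earlier rates for forward-looking models with a nonparametric continuous type distribution. Abbring and Daljord (2020) and Komarova et al. (2018) identify the discount factor without unobserved heterogeneity.

Parametric rates in mixture models typically come from sufficient statistics (van der Vaart, 1996) or from moment conditions that are free of the type (Bonhomme, 2012; Dano, Honoré and Weidner, 2026). Singular information appears in Hahn (1994), Chamberlain (2010) and Escanciano (2022), and Ishwaran (1996) finds polynomially slower rates in Weibull mixtures. Honoré and Kyriazidou (2000) approach the parametric rate by smoothing an identity that is exact at matched covariates. My argument needs no such identity.

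The proofs borrow several ideas. I use the inversion of Hotz and Miller (1993) and pass from a modulus of continuity to a rate as in Donoho and Liu (1991). The central lemma adapts Beurling's sampling argument (see Olevskii and Ulanovskii, 2016) to projected lattices like those of Matei and Meyer (2010). The lower bound continues analytically to infinity in the type, much as Bunting does in the state.

**Notation.** $|\cdot|$ is the Euclidean norm, $\mathbf 1$ is a vector of ones, and $p^k=\prod_ip_i^{k_i}$. The letters $c$ and $C$ denote positive constants that may change between appearances.

## 2 Model and stability

### 2.1 Model setup

In each period an infinitely lived agent observes a state $S_t\in\{1,\dots,K\}$, covariates $W_t=(W_{t,1},\dots,W_{t,J})$ and shocks $\epsilon_t$. She then chooses $A_t\in\{0,\dots,J\}$. Action $a$ pays
$$
X_a(S_t)^\top\gamma+Z_a(S_t)^\top\beta+\kappa W_{t,a}+\epsilon_{t,a},
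$$
with $X_0=0$, $Z_0=0$ and $W_{t,0}=0$. The discount factor is $\rho$. The common parameter is $\theta=(\gamma,\rho,\kappa)$, and the permanent type $\beta\in\mathbb R^d$ has distribution $G(\cdot\mid S_1)$. The data are $n$ independent copies of $(S_t,W_t,A_t)_{t=1}^T$, generated by $(\theta_0,G_0)$.

**Assumption M.**

(i) The shocks are i.i.d. mean-zero type I extreme value and independent of the type, the current state and covariates, and the past.

(ii) Given the past and the type, $S_{t+1}$ has distribution $F_{A_t}(S_t,\cdot)$.

(iii) Given the past, the type and $S_t$, the vector $W_t$ has a known density $f(\cdot\mid S_t)$. It is supported on a box $\mathcal W\ni0$ with non-empty interior, on which it is bounded above and away from zero.

(iv) $\beta$ lies in a known compact box $\mathcal B$. The parameter $\theta$ lies in a compact set $\Theta$ on which $0\le\rho\le\bar\rho<1$, and $\kappa_0\ne0$.

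For type $b$, the integrated value function $V=V(b;\theta)\in\mathbb R^K$ solves
$$
U_{s,a}=X_a(s)^\top\gamma+Z_a(s)^\top b+\rho (F_aV)_s,\qquad
V_s=\int\log\sum_ae^{U_{s,a}+\kappa w_a}f(w\mid s)\,dw. \tag{1}
$$
The conditional choice probability (CCP) $P(a,s,w;b,\theta)$ is proportional to $e^{U_{s,a}+\kappa w_a}$. Write $D_{\theta,G}$ for the implied density of the data, holding $F$, $f$ and the law of $S_1$ at their true values, and put $D_0=D_{\theta_0,G_0}$.

Let $p_{s,a}=P(a,s,0;b,\theta)$, and define
$$
h_{s,a}=\log\frac{p_{s,a}}{p_{s,0}},\qquad
\chi_s=\int\log\Big(\sum_ap_{s,a}e^{\kappa w_a}\Big)f(w\mid s)\,dw,\qquad
\psi_s=\chi_s-\log p_{s,0}.
$$
Stack $h_{s,a}$, $X_a(s)^\top$, $Z_a(s)^\top$ and $F_a(s,\cdot)-F_0(s,\cdot)$ over all $s$ and $a\ge1$ to obtain $h$, $X$, $Z$ and $M$. Equation (1) gives $V=(I-\rho F_0)^{-1}\psi$ and $h=X\gamma+Zb+\rho MV$. Hence, for any matrix $\mathsf C$ with $\mathsf C^\top Z=0$, the CCPs of every type satisfy
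$$
R^\theta(p):=\mathsf C^\top\{h-X\gamma-\rho M(I-\rho F_0)^{-1}\psi\}=0. \tag{2}
$$
This is not a moment condition, because it involves logarithms of an individual's unobserved CCPs.

### 2.2 Stability

Call a history $(s_1,a_1,\dots,s_\tau,a_\tau)$ *feasible* if $\tau\le T$, $\Pr(S_1=s_1)>0$, and $F_{a_t}(s_t,s_{t+1})>0$ for $t<\tau$.

**Assumption H.**

(i) Some feasible history takes two different actions at the same state.

(ii) There are a feasible history, visiting a set of states $\mathcal S_0$, and a matrix $\mathsf C$ with $\mathsf C^\top Z=0$, such that the following vanish at states outside $\mathcal S_0$: the rows of $\mathsf C$, and the columns of $\mathsf C^\top MF_0^j$ for all $j\ge0$.

(iii) With $s_1$ the first state of that history, there is $c_0>0$ such that, for all $\theta\in\Theta$,
$$
E\Big[\big|\mathsf C^\top\{X(\gamma-\gamma_0)+(\rho-\rho_0)M(I-\rho F_0)^{-1}V(\beta;\theta_0)\}\big|^2\,\Big|\,S_1=s_1\Big]\ge c_0\big(|\gamma-\gamma_0|^2+|\rho-\rho_0|^2\big).
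$$

Part (ii) says that one agent can visit all states that appear in (2). Part (iii) says that (2) would determine $(\gamma,\rho)$ if individual CCPs were observed. Suppose that $\rho$ is known, all transition probabilities are positive, and $T\ge K\ge2$. Then Assumption H holds for every $G_0$ as soon as $[X\ Z]$ has full column rank.

**Example 1 (Replacement).** Let $s$ be the age of a machine, with $K\ge4$. Action 0 replaces it and leads to age 1. Action 1 keeps it, leads to age $\min(s+1,K)$, and pays $\beta_1+\beta_2s+\gamma x(s)+\kappa w$ plus a shock. Suppose that some machines are new when first observed. Let $\mathsf C$ take the second difference over ages 1, 2 and 3. Since $MF_0=0$, equation (2) involves only ages 1 to 4, so parts (i) and (ii) hold with $T=4$ for any $K$. If $\rho$ is known, part (iii) holds when $x(1)-2x(2)+x(3)\neq0$. If $\rho$ is unknown, it suffices in addition that $V_2-2V_3+V_4$ varies across the types with $S_1=1$.

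**Theorem 1 (Stability).** *Assume M and H. For every $\delta\in(0,1)$ there is $C_\delta<\infty$ such that*
$$
|\theta-\theta_0|\le C_\delta\|D_{\theta,G}-D_0\|_1^{1-\delta}
$$
*for all $\theta\in\Theta$ and all conditional distributions $G$ on $\mathcal B$.*

**Remark 1 (Uniformity).** The constant depends on $(\gamma_0,G_0)$ only through $c_0$, so the theorem covers discrete and continuous heterogeneity alike. It may depend on $(\rho_0,\kappa_0,F)$, and I do not claim uniformity in these.

**Overview of proof of Theorem 1.** There are two steps. First, small variation in $W_t$ makes one period act like many. The data reveal the mean of every monomial $p^k$ in the CCPs, at a cost that is exponential in the degree (Lemma A.1). Approximating the logarithms in (2) by polynomials then gives the theorem with some positive exponent. That exponent need not be close to one.

The second step raises it. Each row of (2) has the form $R=v^\top\log p+\xi(p)$, where $e^{q\xi}$ can be recovered as cheaply as a monomial. Decompose an integer vector as $k=qv+e$ with $e\perp v$. Then
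$$
p^ke^{q\xi}=e^{qR}p^e\approx p^e+qRp^e .
$$
So the data reveal $E[p^e]+qE[Rp^e]$ at the projected lattice points $e$. If $v$ is a multiple of an integer vector, two values of $q$ share the same $e$, and differencing isolates $E[Rp^e]$. Otherwise no two values of $q$ share an $e$. But the points $e$ are then dense in a subspace, so the two unknown analytic functions of $e$ are oversampled. Lemma A.2 shows that this separates them at almost no cost.

### 2.3 Information

**Assumption G.**

(i) $\rho_0\in(0,1)$, $\dim\gamma\ge1$, and $[X\ Z]$ has full column rank.

(ii) For some $b^*\in\mathbb R^d$, the function $s\mapsto\max_aZ_a(s)^\top b^*$ is not constant.

(iii) For each initial state $s$, $G_0(\cdot\mid s)$ is at least a positive multiple of Lebesgue measure on an open cube in $\mathcal B$.

Part (ii) asks for a random slope. With binary choice, it holds whenever $Z_1(s)$ varies with $s$.

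**Theorem 2 (Zero information).** *Assume M and G. The following hold for all transition laws $F$ outside a Lebesgue null set that depends only on $\rho_0$ and $Z$.*

*(i) If $T\ge K$, then Assumption H holds.*

*(ii) For every $T$, the efficient information matrix for $(\gamma,\rho)$ is zero, even if $\kappa$ and $F$ are known.*

*(iii) Fix any $T$ and any unit vector $\mathbf t$ in the $(\gamma,\rho)$ coordinates, and let*
$$
\Delta_n=n^{-1/2}\exp\{(\log n)^{1/(2KJ+5)}\}.
$$
*There are distributions $G_n$ on $\mathcal B$, converging to $G_0$ in total variation, such that the total variation distance between the laws of the sample under $(\theta_0,G_0)$ and under $(\theta_0+\Delta_n\mathbf t,G_n)$ tends to zero.*

Part (iii) rules out confidence intervals for a component of $(\gamma,\rho)$ that have length of order $n^{-1/2}$ and are valid uniformly near the truth. The same applies to length $n^{-1/2}(\log n)^A$ for any $A$.

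## 3 Estimation

Let $\hat F$ be a transition law with $\hat F-F=O_p(n^{-1/2})$, such as the sample frequencies when every state is visited with positive probability. Take a product grid on $\mathcal B$ that includes its corners and has mesh $O(n^{-1/4})$. For $d=1$ this is the order of the grid in Bunting's simulations. Let $(\hat\theta,\hat G)$ maximize
$$
L_n(\theta,G)=\sum_{i=1}^n\log\int\prod_{t=1}^TP(A_{it},S_{it},W_{it};b,\theta,\hat F)\,dG(b\mid S_{i1})
$$
over $\theta\in\Theta$ and distributions on the grid. Define the confidence set
$$
\mathcal C_n=\{\theta:\max_GL_n(\theta,G)\ge L_n(\hat\theta,\hat G)-(\log n)^{d+2}\},
$$
where $G$ again ranges over distributions on the grid. Let $\mathsf W$ denote the 1-Wasserstein distance.

**Theorem 3 (Rates).** *Assume M and H.*

*(i) For every $\delta>0$, $|\hat\theta-\theta_0|=O_p(n^{-1/2+\delta})$. The set $\mathcal C_n$ contains $\theta_0$ with probability tending to one, and its diameter is $O_p(n^{-1/2+\delta})$.*

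*(ii) Suppose also that all transition probabilities are positive, $T\ge K$, and $Z$ has full column rank. Then, conditional on each initial state, $\mathsf W(\hat G,G_0)=O_p(1/\log n)$. For every real analytic $\varphi$ on $\mathbb R^d$ there is $\alpha>0$ such that $\int\varphi\,d(\hat G-G_0)=O_p(n^{-\alpha})$.*

*(iii) Under G(iii), for any $T$, there are $G_n$ with $\mathsf W(G_n,G_0)\ge c/\log n$ such that the total variation distance between the laws of the sample under $(\theta_0,G_0)$ and $(\theta_0,G_n)$ tends to zero.*

Choice probabilities under counterfactual payoffs or transitions are real analytic in the type. Part (ii) therefore gives polynomial rates for their averages. I do not determine the best exponent for these.

## 4 Conclusion

In the models studied here, continuous heterogeneity costs the structural parameters less than any power of the sample size, and the fixed grid estimator achieves this. For almost every transition law, a continuous random slope nevertheless costs more than any power of $\log n$, however long the fixed panel. The exact cost remains open, as does the extension to persistent continuous states.

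## A Proofs

Equation (1) is a contraction. It is analytic in all arguments, and the derivative of its right side in $V$ is $\rho$ times a stochastic matrix. By the implicit function theorem, $V$ and the CCPs are real analytic in $(b,\theta,F)$ for all $b\in\mathbb R^d$. On compact sets the CCPs are bounded away from zero and extend holomorphically to a complex neighborhood.

I use two standard facts. Let $B$ be a real box, and let $\varphi$ be holomorphic with $|\varphi|\le1$ on a fixed complex neighborhood $O$ of $B$.

**(F1)** The tensor Legendre coefficients of $\varphi$ on $B$ satisfy $|a_j|\le Ce^{-c|j|}$. So for each $m\ge1$, some polynomial of degree at most $m$ in each variable is within $Ce^{-cm}$ of $\varphi$ on $B$, and its absolute coefficients sum to at most $C^m$. For a bounded Lipschitz function, Jackson's theorem gives the same statement with error $C/m$ (DeVore and Lorentz, 1993).

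**(F2)** For each $\delta\in(0,1)$, $|\varphi|\le C\|\varphi\|_{L^1(B)}^{1-\delta}$ on a complex neighborhood of $B$ that depends on $\delta$ but not on $\varphi$. If $O$ is connected, then on each compact subset of $O$ we have $|\varphi|\le C\|\varphi\|_{L^1(B)}^{\alpha}$ for some $\alpha>0$.

To see (F2), note that $|a_j|\le C(1+|j|)^{\dim B}\|\varphi\|_{L^1(B)}$. Take the weighted geometric mean of this bound and (F1). Then sum the series on a neighborhood small enough that the Legendre polynomials grow more slowly than $e^{c\delta|j|/2}$. The second claim follows from the three circles theorem.

### A.1 Supporting lemmas

Fix a feasible history $(s_t,a_t)_{t\le\tau}$ with visited set $\mathcal S_0$. Fix also $(\theta,G)$ with $\kappa=\kappa_0$, and put $\varepsilon=\|D_{\theta,G}-D_0\|_1$. Let $p=(p_{s,a})_{s\in\mathcal S_0,\,0\le a\le J}$. It lies in a box $\mathcal P=[\underline p,1]^N$ with $\underline p>0$ and satisfies $\sum_ap_{s,a}=1$. Let $\nu$ and $\nu_0$ be its distributions given $S_1=s_1$ under $(\theta,G)$ and $(\theta_0,G_0)$. Set
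$$
\omega(p)=\prod_{t\le\tau}p_{s_t,a_t},\qquad \mu=\omega\cdot(\nu-\nu_0).
$$
The set $\mathcal U=\{(1,e^{\kappa_0w_1},\dots,e^{\kappa_0w_J}):w\in\mathcal W\}$ is convex and contains $\mathbf 1$. Put $Q_s(u)=\sum_ap_{s,a}u_a$, so that $Q_s(\mathbf 1)=1$. Call $p\mapsto p_{s,a}/Q_s(u)$ a *generator*, for $s\in\mathcal S_0$, any action $a$, and $u\in\mathcal U$.

**Lemma A.1 (Products).** *For each $\delta\in(0,1)$ there are $C$ and $\Gamma$ such that, for all $j\ge0$ and all generators $g_1,\dots,g_j$,*
$$
\Big|\int g_1\cdots g_j\,d\mu\Big|\le C\,\Gamma^j\varepsilon^{1-\delta}.
$$

*Proof.* Let $\Psi(u^1,\dots,u^\tau)=\int\prod_tQ_{s_t}(u^t)^{-1}d\mu$. On $\mathcal U^\tau$, this is the difference between the two densities of the history, divided by known factors that are bounded away from zero. Hence $\|\Psi\|_{L^1(\mathcal U^\tau)}\le C\varepsilon$.

The function $\Psi$ is bounded and holomorphic on a fixed complex neighborhood, and it is homogeneous of degree $-1$ in each $u^t\in\mathbb C^{J+1}$. By (F2) and homogeneity, $|\Psi|\le C\varepsilon^{1-\delta}$ on polydiscs of some radius $\varrho>0$ around all points of $\mathcal U^\tau$.

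For a multi-index $k$ with sum $|k|_1$,
$$
\partial_u^kQ_s^{-1}=(-1)^{|k|_1}\,|k|_1!\;p_s^k\,Q_s^{-|k|_1-1}.
$$
Cauchy's estimates and $k!\le|k|_1!$ therefore give
$$
\Big|\int\prod_tp_{s_t}^{k^t}Q_{s_t}(u^t)^{-|k^t|_1-1}d\mu\Big|\le C\varrho^{-\sum_t|k^t|_1}\varepsilon^{1-\delta}. \tag{3}
$$
Now use the Hermite–Genocchi formula. With $\lambda$ uniform on the unit simplex in $\mathbb R^{i+1}$,
$$
\prod_{l=0}^iQ_s(u_l)^{-1}=E\Big[Q_s\Big(\sum_l\lambda_lu_l\Big)^{-i-1}\Big].
$$
Take $u_0=\mathbf 1$. Since $\mathcal U$ is convex, a product of $i$ generators at state $s$ is an average of functions $p_s^kQ_s(u)^{-i-1}$ with $|k|_1=i$ and $u\in\mathcal U$. Assign each visited state to one period in which it is visited. In the other periods take $k^t=0$ and $u^t=\mathbf 1$. Then apply (3). ∎

Enlarge $\Gamma$ so that it is at least one and bounds every generator. Let $\mathbb A$ consist of the functions
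$$
\varphi=\sum_{j\ge0}\int g_1\cdots g_j\,d\pi_j,
$$
where $\pi_j$ is a signed measure on $j$-tuples of generators. Let $\|\varphi\|$ be the infimum of $\sum_j\Gamma^j\|\pi_j\|_{TV}$ over such representations, which is required to be finite. This norm dominates the supremum norm on CCP vectors and is submultiplicative, and $\|e^\varphi\|\le e^{\|\varphi\|}$. Lemma A.1 gives
$$
\Big|\int\varphi\,d\mu\Big|\le\varepsilon_1\|\varphi\|,\qquad\varepsilon_1=C\varepsilon^{1-\delta}. \tag{4}
$$
Each $p_{s,a}$ is a generator. Also $\chi_s\in\mathbb A$ for $s\in\mathcal S_0$, because
$$
\log Q_s(u)=\int_0^1\sum_a(u_a-1)\,\frac{p_{s,a}}{Q_s(\mathbf 1+x(u-\mathbf 1))}\,dx .
$$

**Lemma A.2 (Sampling).** *Let $R=v^\top\log p+\xi$, with $v\in\mathbb R^N$ and $\xi\in\mathbb A$. Suppose that $|R|\le\Delta\le1$ on the support of $\mu$. There is $C_1$, depending only on $(N,\underline p,\Gamma)$, with the following property. For every $L\ge1$ there is $C_L$, depending also on $v$ and a bound for $\|\xi\|$, such that for all $\eta\ge C_L$ and $\varphi\in\mathbb A$,*
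$$
\Big|\int\varphi\,R\,p^{k_0}d\mu\Big|\le C_L\|\varphi\|\big\{e^{C_1\eta}(\varepsilon_1+\Delta^2)+e^{-L\eta}\big\},\qquad k_0=\lceil2\eta\rceil\mathbf 1 .
$$

The essential point is that $C_1$ does not depend on $L$.

*Proof.* Take $\|\varphi\|=1$ and $\eta\ge1$. If $v=0$, the claim follows from (4), so let $v\ne0$. Put $B=\max_{\mathcal P}|\log p|$, $\lambda=L+B$ and $\Omega=2e^{B^2+\lambda+L}$.

*Step 1: the lattice.* Let $H$ be the smallest subspace that contains $v$ and is spanned by integer vectors. Let $\Lambda=H\cap\mathbb Z^N$ and $E=H\cap v^\perp$. Write each $k\in\Lambda$ as $q_kv+e_k$ with $e_k\in E$.

By Kronecker's theorem, the line $\mathbb Rv$ is dense in the compact torus $H/\Lambda$. So there is $Q<\infty$ such that every $e\in E$ is within $1/(4\Omega)$ of some $e_k$ with $|q_k|\le Q$. By the pigeonhole principle, the line returns arbitrarily close to the origin of the torus at arbitrarily late times. Having fixed $Q$, we can therefore choose $k^*=q^*v+e^*\in\Lambda$ with
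$$
q^*\ge1,\qquad \Omega(3Q+1)|e^*|\le1/4 .
$$

*Step 2: two analytic functions.* For $e\in E$ and $j=0,1$, define
$$
g_j(e)=\exp(-\lambda e^\top e/\eta)\int\varphi\,R^j\,p^{k_0+e}\,d\mu,\qquad N_j=\max\{\sup_E|g_j|,\ e^{-L\eta}\}.
$$
Since $\|\mu\|_{TV}\le2$, we have $|g_j(e)|\le2\exp(-\lambda|e|^2/\eta+B|e|)$. In particular,
$$
|g_j(e)|\le2e^{-L\eta}\quad\text{for }|e|\ge\eta. \tag{5}
$$
For a unit vector $\hat e\in E$, the function $\zeta\mapsto g_j(e+\zeta\hat e)$ is entire. It is bounded by $N_j$ on the real line, and by $\bar N=2e^{(B^2+\lambda)\eta}$ for $|\operatorname{Im}\zeta|\le\eta$. By the three lines theorem, it is bounded by $N_j(\bar N/N_j)^{1/\eta}\le\Omega N_j$ for $|\operatorname{Im}\zeta|\le1$. By Cauchy's estimate, $g_j$ is Lipschitz on $E$ with constant $\Omega N_j$.

*Step 3: the samples.* Let $k\in\Lambda$ have $|q_k|\le Q+q^*$ and $|e_k|\le\eta+2$. For large $\eta$ we have $|k|\le2\eta$, so $p^{k_0+k}$ is a monomial of degree at most $N(4\eta+1)$. Moreover,
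$$
p^{k_0+k}e^{q_k\xi}=p^{k_0+e_k}e^{q_kR},
$$
and $|e^{q_kR}-1-q_kR|\le C_L\Delta^2$ on the support of $\mu$. Applying (4) to $\varphi\,p^{k_0+k}e^{q_k\xi}$ yields
$$
|g_0(e_k)+q_kg_1(e_k)|\le\sigma:=C_Le^{C_1\eta}(\varepsilon_1+\Delta^2), \tag{6}
$$
with $C_1=4N\log\Gamma+B$.

*Step 4: separation.* Given $|e|\le\eta$, choose $k$ as in Step 1. By (6), $|g_0(e)|\le N_0/4+QN_1+\sigma$. Together with (5), this gives
$$
N_0\le2QN_1+2\sigma+4e^{-L\eta}. \tag{7}
$$
Next apply (6) at $k$ and at $k+k^*$, and subtract:
$$
q^*|g_1(e_k+e^*)|\le2\sigma+\Omega|e^*|(N_0+QN_1).
$$
Move from $e_k+e^*$ to $e$, and use (5) and $q^*\ge1$, to obtain
$$
N_1\le2\sigma+\Omega|e^*|(N_0+QN_1)+(1/4+\Omega|e^*|)N_1+2e^{-L\eta}.
$$
By (7) and the choice of $e^*$, the right side is at most $N_1/2+3\sigma+3e^{-L\eta}$. Hence $|g_1(0)|\le N_1\le6\sigma+6e^{-L\eta}$, which is the claim. ∎

### A.2 Proof of Theorem 1

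Let $\varepsilon=\|D_{\theta,G}-D_0\|_1$. Since $\Theta$ is bounded, it suffices to treat small $\varepsilon$.

*Step 1: the coefficient $\kappa$.* This is the conditional logit argument. Take the history in H(i), with actions $a\ne a'$ at the same state, and let $w,w'$ be the covariates in those two periods. Integrate the density of the history over the other covariates and divide by the densities of $w$ and $w'$. Call the result $g(w,w')$ under $(\theta,G)$ and $g_0(w,w')$ under the truth. Then
$$
g(w,w')=e^{\kappa x}g(w',w),\qquad x=(w_a-w_{a'})-(w'_a-w'_{a'}),
$$
and $g_0$ satisfies the same identity with $\kappa_0$. Since $\|g-g_0\|_1\le C\varepsilon$ and $g_0\ge c$, we get $\iint|e^{\kappa x}-e^{\kappa_0x}|\,dw\,dw'\le C\varepsilon$. So $|\kappa-\kappa_0|\le C\varepsilon$.

Replacing $\kappa$ by $\kappa_0$ changes $D_{\theta,G}$ by at most $C\varepsilon$. We may therefore assume $\kappa=\kappa_0$ and $\Delta:=|\theta-\theta_0|>0$.

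*Step 2: a crude bound.* Use the history in H(ii). The function $R^\theta$ depends only on the CCPs at visited states. Put
$$
\mathsf d=(R^{\theta_0}-R^\theta)/\Delta .
$$
Both $R^\theta$ and $\mathsf d$ are holomorphic and bounded near $\mathcal P$, uniformly in $\theta$. By (2), $R^\theta=0$ under $\nu$ and $R^{\theta_0}=0$ under $\nu_0$. At the true CCPs, the resolvent identity gives
$$
\Delta\,\mathsf d=\mathsf C^\top\{X(\gamma-\gamma_0)+(\rho-\rho_0)M(I-\rho F_0)^{-1}V(\beta;\theta_0)\}.
$$
So H(iii) implies $\int|\mathsf d|^2\omega\,d\nu_0\ge c$.

Let $\varphi$ be bounded and holomorphic near $\mathcal P$. By (F1) and (4) with $\delta=1/2$,
$$
\Big|\int\varphi\,d\mu\Big|\le\inf_m\{Ce^{-cm}+C^m\varepsilon^{1/2}\}\le C\varepsilon^\alpha \tag{8}
$$
for some $\alpha>0$. Apply this to $\sum_i(R_i^\theta)^2$ and to $\sum_i\mathsf d_i^2$. For small $\varepsilon$, it follows that
$$
\Delta\le C\varepsilon^{\alpha/2},\qquad\int|\mathsf d|^2\omega\,d\nu\ge c/2. \tag{9}
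$$

*Step 3: raising the exponent.* Fix $\delta$ and the corresponding algebra $\mathbb A$. Each component of $R^{\theta_0}$ has the form required by Lemma A.2, and it is at most $C\Delta$ in absolute value on the support of $\mu$.

Choose $C_0>0$ such that $p^{k_0}\ge e^{-C_0\eta}$ on $\mathcal P$ for $\eta\ge1$. By (F1), there are polynomials $\varphi_i$ with $|\varphi_i-\mathsf d_i|\le e^{-2C_0\eta}$ on $\mathcal P$ and $\|\varphi_i\|\le e^{C_2\eta}$. By (9), for large $\eta$,
$$
\sum_i\int\varphi_iR_i^{\theta_0}p^{k_0}d\mu=\Delta\int\sum_i\varphi_i\mathsf d_i\,p^{k_0}\omega\,d\nu\ge c\Delta e^{-C_0\eta}.
$$
Lemma A.2 bounds the left side, so
$$
\Delta\le C_Le^{C_3\eta}\big(\varepsilon^{1-\delta}+\Delta^2+e^{-L\eta}\big),
$$
where $C_3=C_0+C_1+C_2$ does not depend on $L$.

Choose $L$ with $C_3/L\le\min(\delta,\alpha/4)$, and set $\eta=L^{-1}\log(1/\varepsilon)$. By (9), the term in $\Delta^2$ is at most $\Delta/2$ for small $\varepsilon$. Hence $\Delta\le C\varepsilon^{1-2\delta}$. Since $\delta$ is arbitrary, the theorem follows. ∎

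### A.3 Proof of Theorem 2

Throughout Steps 1 to 3, $\theta=\theta_0$.

*Step 1: the null set.* Let $z_a(s)=Z_a(s)^\top b^*$. Let $\bar v=\max_a(z_a+\rho_0F_a\bar v)$ be the value of the problem with payoffs $z$ and no shocks, and let $\pi$ be an optimal policy. By G(ii), $\bar v$ is not constant. Define $r\in\mathbb R^{KJ}$ by
$$
r_{s,a}=z_a(s)+\rho_0(F_a\bar v)_s-\bar v_s\le0,\qquad a\ne\pi(s).
$$
For a fixed policy, $\bar v=(I-\rho_0F_\pi)^{-1}z_\pi$ depends only on the rows of $F$ that the policy uses. Given those rows, and provided $\bar v$ is not constant, the entries of $r$ are non-constant affine functions of distinct remaining rows. So the preimage of any null set of vectors $r$ is null.

Almost every vector in $\mathbb R^{KJ}$ satisfies the following Diophantine condition, by the Borel–Cantelli lemma. As there are finitely many policies, it holds for almost every $F$:
$$
|k^\top r|\ge c|k|_1^{-KJ}\quad\text{for all }k\in\mathbb Z^{KJ}\setminus\{0\}. \tag{10}
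$$
In particular, all entries of $r$ are negative. Let the columns of $\mathsf C$ be a basis for the orthogonal complement of the columns of $Z$. This space is non-zero by G(i). For almost every $F$, we also have $\mathsf C^\top M\ne0$ and all transition probabilities positive. Fix such an $F$.

*Step 2: distant types.* Describe a type's CCPs by the odds $x_{s,a}=p_{s,a}/p_{s,\pi(s)}$, for $a\ne\pi(s)$. Along the ray $b=\lambda b^*$, the contraction property gives $V=\lambda\bar v+O(1)$. So $x\to0$ as $\lambda\to\infty$. From (1),
$$
V=\lambda\bar v+(I-\rho_0F_\pi)^{-1}\{X_\pi\gamma_0+\varsigma(x)\}, \tag{11}
$$
where
$$
\varsigma_s(x)=\int\log\Big(e^{\kappa_0w_{\pi(s)}}+\sum_{a\ne\pi(s)}x_{s,a}e^{\kappa_0w_a}\Big)f(w\mid s)\,dw .
$$
Hence $\log x=\lambda r+\Upsilon(x)$ componentwise, with $\Upsilon$ holomorphic near $0$. The map $x\mapsto xe^{-\Upsilon(x)}$ has a holomorphic inverse $\Xi$ near $0$, and $x=\Xi(e^{\lambda r})$ for large $\lambda$.

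If $\Phi$ is holomorphic near $0$, with $\Phi(\Xi(y))=\sum_ka_ky^k$, then along the ray
$$
\Phi(x(\lambda b^*))=\sum_ka_ke^{\lambda k^\top r}. \tag{12}
$$
The exponents are distinct by (10). So $\Phi$ vanishes along the ray only if it vanishes identically.

*Proof of (i).* Parts (i) and (ii) of Assumption H hold because all transitions are positive and $T\ge K\ge2$. For H(iii), suppose that a linear combination of the entries of $V(b)$ is constant on the cube in G(iii). By analyticity it is constant on $\mathbb R^d$. By (11), a corresponding combination of the $\varsigma_s$ is constant along the ray, and therefore constant near $x=0$. The $\varsigma_s$ are non-constant functions of disjoint sets of variables, so the combination is zero.

Now suppose that $\mathsf C^\top\{X\dot\gamma+\dot\rho M(I-\rho F_0)^{-1}V(\beta)\}=0$ almost surely. The preceding paragraph gives $\dot\rho\,\mathsf C^\top M=0$, so $\dot\rho=0$. Then $\dot\gamma=0$ by G(i). Compactness in $\rho\in[0,\bar\rho]$ and in unit vectors $(\dot\gamma,\dot\rho)$ gives H(iii).

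*Step 3: a quantitative uniqueness bound.* Condition on an initial state. Let $\mathsf k(\cdot\,;x)$ be the density of the data for an agent with odds $x$. It depends on $(\gamma,\rho,b)$ only through $x$. For a function $\phi$ of the data with $\|\phi\|_2\le1$, put $\Phi(x)=\int\phi\,\mathsf k(\cdot\,;x)$. These functions are holomorphic and uniformly bounded near any compact box in the closed positive orthant.

Let $\iota$ be a small upper bound for the $L^1$ norm of $b\mapsto\Phi(x(b))$ on the cube. I claim that
$$
\sup_{b\in\mathcal B}|\nabla\Phi(x(b))|\le Ce^{-cm},\qquad m=\{\log(1/\iota)\}^{1/(2KJ+4)}. \tag{13}
$$
Choose $\lambda_0$ so large that the series (12), call it $\mathsf f(\lambda)$, is uniformly bounded for $\operatorname{Re}\lambda\ge\lambda_0$, and that $\tilde a_k=a_ke^{(\lambda_0+1)k^\top r}$ satisfies $|\tilde a_k|\le Ce^{-|k|_1}$. By (F2), $|\mathsf f|\le C\iota^\alpha$ on the segment $[\lambda_0+1,\lambda_0+2]$.

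Seen from $\lambda_0+1+iy$, this segment has harmonic measure at least $c/(1+y^2)$ in the half-plane, by comparison with the Green function. The two constants theorem gives
$$
|\mathsf f(\lambda_0+1+iy)|\le C\iota^{c/(1+y^2)}.
$$
Let $Y$ be normal with mean zero and standard deviation $m^{KJ+1}$. Splitting at $|Y|=m^{KJ+3/2}$ shows that $E|\mathsf f(\lambda_0+1+iY)|\le Ce^{-cm}$. On the other hand,
$$
E\big[\mathsf f(\lambda_0+1+iY)e^{-iYk^\top r}\big]=\sum_{k'}\tilde a_{k'}\exp\big\{-\tfrac12m^{2KJ+2}((k'-k)^\top r)^2\big\}.
$$
Let $|k|_1\le m$. By (10), the terms with $k'\ne k$ and $|k'|_1\le m$ total at most $Ce^{-cm^2}$. The terms with $|k'|_1>m$ total at most $Ce^{-m/2}$. So $|\tilde a_k|\le Ce^{-cm}$, and $\sum_k|\tilde a_k|\le Ce^{-cm}$.

Thus $|\Phi|\le Ce^{-cm}$ on a fixed neighborhood of $0$. Now (F2) and Cauchy's estimate give (13).

*Proof of (ii).* Let $\phi$ be orthogonal to all scores for $G$. For each initial state, $E[\phi\mid\beta=b]$ is then constant on the cube. Subtract this constant and let $\iota\to0$ in (13). The gradient of $\Phi$ vanishes at $x(b)$ for all $b\in\mathcal B$, so $\phi$ is orthogonal to the scores for $(\gamma,\rho)$. Those scores therefore lie in the closed span of the scores for $G$.

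*Proof of (iii).* Work conditionally on each initial state, and let $\varepsilon=n^{-1/2}/\log n$. Let $\dot D$ be the derivative of $D_{\theta,G_0}$ at $\theta_0$ in direction $\mathbf t$. For large $n$ and all $\phi$ with $\|\phi\|_2=1$,
$$
\Delta_n\Big|\int\phi\,\dot D\Big|\le\varepsilon+\varepsilon^{1/2}\|\Phi(x(\cdot))\|_{L^1(\text{cube})}. \tag{14}
$$
Indeed, if the last norm exceeds $\varepsilon^{1/4}$, this holds because $\Delta_n=o(\varepsilon^{3/4})$. Otherwise, (13) with $\iota=\varepsilon^{1/4}$ bounds the left side by $\varepsilon$.

The right side of (14) is the support function of the closed convex set
$$
\Big\{\mathsf e+\int_{\text{cube}}\mathsf k(\cdot\,;x(b))g(b)\,db:\ \|\mathsf e\|_2\le\varepsilon,\ \|g\|_\infty\le\varepsilon^{1/2}\Big\}.
$$
By the separation theorem, this set contains $-\Delta_n\dot D$. So there is $g$ with $\|g\|_\infty\le\varepsilon^{1/2}$ and
$$
\Big\|\Delta_n\dot D+\int\mathsf k\,g\,db\Big\|_2\le\varepsilon .
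$$
Integrating over the data shows that $|\int g|\le C\varepsilon$. Subtract the mean of $g$ on the cube, and set $G_n=G_0+g\,db$. By G(iii), this is a probability distribution for large $n$. Taylor's theorem gives
$$
\|D_{\theta_0+\Delta_n\mathbf t,G_n}-D_0\|_2\le C(\varepsilon+\Delta_n^2+\Delta_n\varepsilon^{1/2})\le C\varepsilon .
$$
Since $D_0$ is bounded below, the squared Hellinger distance is $O(\varepsilon^2)=o(1/n)$. This proves the claim. ∎

### A.4 Proof of Theorem 3

*Proof of (i).* The entropy argument follows Ghosal and van der Vaart (2001). Let $D_{\theta,G,F'}$ be the density of the data when the CCPs are computed from $F'$ but the states evolve by $F$. Write $\ell_n(D)=\sum_i\log(D/D_0)$, evaluated at the observations. Up to a term free of $(\theta,G)$, we have $L_n(\theta,G)=\ell_n(D_{\theta,G,\hat F})$.

Move $G_0$ to the grid using multilinear interpolation weights, and call the result $\tilde G$. The density changes uniformly by the order of the squared mesh, which is $O(n^{-1/2})$. So $\ell_n(D_{\theta_0,\tilde G,F})$ has bounded mean and variance. The score with respect to $F'$ has mean $O(n^{-1/2})$ under $D_0$, and second derivatives are bounded. A Taylor expansion gives
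$$
\ell_n(D_{\theta_0,\tilde G,\hat F})=O_p(1). \tag{15}
$$

By (F1), each density $D_{\theta,G,F'}$ is determined to within $1/n$ by $(\theta,F')$ and $O((\log n)^d)$ bounded Legendre moments of $G$. These densities therefore have a finite net, with $\exp\{O((\log n)^{d+1})\}$ elements, that approximates every log density uniformly to within $C/n$. For each element $D$ of the net, Markov's inequality gives
$$
\Pr\{\ell_n(D)\ge x\}\le\exp\Big\{-\frac x2-\frac n2\int(\sqrt D-\sqrt{D_0})^2\Big\}.
$$
A union bound shows that, with probability tending to one:

- $\sup_D\ell_n(D)\le C(\log n)^{d+1}$;
- every $D$ with $\ell_n(D)\ge-2(\log n)^{d+2}$ satisfies $\|D-D_0\|_1^2\le C(\log n)^{d+2}/n$.

The first statement and (15) give $\theta_0\in\mathcal C_n$ with probability tending to one. By (15), the second applies to each $\theta\in\mathcal C_n$ with its maximizing $G$. Replacing $\hat F$ by $F$ costs $O_p(n^{-1/2})$. So, uniformly over these pairs,
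$$
\varepsilon=\|D_{\theta,G}-D_0\|_1=O_p\big(n^{-1/2}(\log n)^{1+d/2}\big).
$$
Theorem 1 completes the proof of (i).

*Proof of (ii).* Replace $\hat\kappa$ by $\kappa_0$ as in Section A.2. From the given initial state, take a history that visits every state. The function
$$
\mathsf b(p)=(Z^\top Z)^{-1}Z^\top\{h-X\gamma_0-\rho_0M(I-\rho_0F_0)^{-1}\psi\}
$$
is real analytic on $\mathcal P$. It returns the type exactly under $\theta_0$, and to within $C|\hat\theta-\theta_0|$ under $\hat\theta$. Hence
$$
\int\varphi\,d(\hat G-G_0)=\int\frac{\varphi\circ\mathsf b}{\omega}\,d\mu+O(|\hat\theta-\theta_0|).
$$
For analytic $\varphi$, apply (8). For 1-Lipschitz $\varphi$ with $\varphi(0)=0$, (F1) and (4) bound the last integral by $C/m+C^m\varepsilon^{1/2}$, uniformly in $\varphi$. Take $m$ to be a small multiple of $\log n$.

*Proof of (iii).* Rescale the cube to $[-1,1]^d$. Let $g(b)$ be a small constant times the sign of the degree $m$ Chebyshev polynomial of the second kind, evaluated at $b_1$. This sign function is orthogonal on $[-1,1]$ to all polynomials of degree less than $m$ (DeVore and Lorentz, 1993, Chapter 3). So $G_n=G_0+g\,db$ is a probability distribution, and by (F1) it changes the density of the data by at most $Ce^{-cm}$ uniformly.

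The signed distance from $b_1$ to the nearest of the $m$ sign changes is 1-Lipschitz, and its integral against $g$ is at least $c/m$. Hence $\mathsf W(G_n,G_0)\ge c/m$. Take $m$ to be a large multiple of $\log n$. ∎
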